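# Exact Solutions of Constrained Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as fairness and safety can be imposed on a model by training it with dual ascent. For non-convex models of finite size, existing guarantees stop at an error set by the approximation quality of the model: the duality gap is small and Lagrangian minimizers are nearly feasible. We show that for most choices of the constraint levels this error is zero. Strong duality holds, every Lagrangian minimizer at the optimal multiplier is feasible and globally optimal, and the last iterate of dual ascent converges linearly. The fraction of exceptional levels is controlled by how well a trained model approximates the functional solution and its derivative with respect to the multipliers. The dependence on the derivative is sharp. We prove that this fraction tends to zero for fully trained two-layer ReLU networks, given heavy-tailed inputs and a generic objective. For trees and quantized networks under group-wise constraints, it is small at all but a bounded number of scales, for every data distribution and with no approximation assumption.

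## 1 Introduction

A model that must be accurate and also fair, safe or robust is naturally described by a constrained learning problem. Such problems are commonly solved by dual ascent, which alternates between training on a weighted sum of losses and adjusting the weights. Since neural networks and trees do not form convex sets of functions, there may be no weights for which the trained model solves the problem. General guarantees therefore apply to a random mixture of iterates (Agarwal et al., 2018; Cotter et al., 2019; Chamon et al., 2023).

Elenter et al. (2024) asked why single iterates nevertheless work. They viewed the problem as a parametrization of a convex functional program. If the model approximates the functional class to within $\nu$, they showed that Lagrangian minimizers at optimal multipliers violate the constraints by $O(\sqrt\nu)$. This complements the $O(\nu)$ duality gap of Chamon et al. (2023), and similar residuals appear for pointwise constraints (Boero et al., 2026). These bounds leave open whether dual ascent with a finite model ever solves the problem, or whether its iterates must keep oscillating.

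Exact results have required changing the model or the method. Rahimi et al. (2026) work with an infinite-dimensional kernel space, and their feasibility residual vanishes when the dual function is differentiable. Boero et al. (2025) use an augmented Lagrangian, whose subproblems are no longer weighted risk minimizations. For ordinary weighted sums, Hu et al. (2023) show that even linear networks can have Pareto optima that no weights recover.

This work shows that, for suitably rich models, such failures occupy a small set of constraint levels. At all other levels, unmodified dual ascent converges to the global optimum of the non-convex problem. Small $\nu$ alone does not imply this: we give examples with arbitrarily small $\nu$ in which strong duality fails at almost every level. What is also needed is that a trained model can *move* in the direction in which the functional solution moves when the multipliers change. We verify this for two families of models. For one of them, near-universality is unnecessary as well.

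Averaging over the levels follows smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Our main argument adapts the Alexandrov–Bakelman–Pucci method of measuring contact sets, in the form used by Savin (2007), to a reflection of the dual function.

## 2 Constrained Learning

### 2.1 Constrained risk minimization with variable levels

Let $L^2$ be the space of square-integrable $\mathbb R^k$-valued functions of the input $x$, and let $\mathcal F_\theta\subset L^2$ be a hypothesis class. Given risks $\ell_i(f)=\mathbb E[\tilde\ell_i(f(x),x,y)]$ and a vector of levels $b\in\mathbb R^m$, we consider

$$
P_p^\star(b)=\inf_{f\in\mathcal F_\theta}\ \ell_0(f)\quad\text{s. to}\quad \ell(f)\preceq b, \tag{$P_p$}
$$

where $\ell=(\ell_1,\dots,\ell_m)$. Unmarked norms are Euclidean or $L^2$ norms.

**Example 2.1: Learning under group-wise requirements.** Let $z=z(x)$ be a group attribute with finitely many values, let $y\in\mathbb R^k$ satisfy $\|y\|\le1$, and let

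$$
\tilde\ell_i(a,x,y)=\Omega_i(a,z)-\tau_i(z)\,a^Ty,\qquad \tau_0\equiv1,\quad 0\le\tau_i\le1 .
$$

The functions $\Omega_i(\cdot,z)$ are convex with bounded, Lipschitz Hessians. The function $\Omega_0$ is strongly convex and the others are Lipschitz. The objective may be the squared error, or the cross-entropy with a quadratic penalty on the logits. The constraints may bound the cross-entropy in each group or the differences between mean scores of groups.

### 2.2 Exactness in the dual domain

The Lagrangian, dual function and dual problem are

$$
L(f,\lambda)=\ell_0(f)+\lambda^T\ell(f),\qquad g_p(\lambda)=\inf_{f\in\mathcal F_\theta}L(f,\lambda),\qquad D_p^\star(b)=\sup_{\lambda\succeq0}\ g_p(\lambda)-\lambda^Tb .
$$

The dual problem is solved as follows.

> **Algorithm 1 (Dual ascent).** Fix a step size $\eta>0$ and a training accuracy $\rho\ge0$. Set $\lambda(1)=0$. For $t=1,2,\dots$:
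> 1. Obtain any $f(t)\in\mathcal F_\theta$ with $L(f(t),\lambda(t))\le g_p(\lambda(t))+\rho$.
> 2. Set $\lambda(t+1)=\big[\lambda(t)+\eta\,(\ell(f(t))-b)\big]_+$.

Given an optimal multiplier $\lambda^\star$, define the training error and the violation of a model by

$$
\Delta(f)=L(f,\lambda^\star)-g_p(\lambda^\star),\qquad 
V(f)^2=\sum_{i:\lambda_i^\star>0}(\ell_i(f)-b_i)^2+\sum_{i:\lambda_i^\star=0}[\ell_i(f)-b_i]_+^2 .
$$

**Definition 2.1.** A level $b$ is *exact* if $P_p^\star(b)=D_p^\star(b)$ and there are an optimal multiplier $\lambda^\star$ and a constant $\Gamma<\infty$ such that $V(f)^2\le\Gamma\,\Delta(f)$ for all $f\in\mathcal F_\theta$.

At an exact level, $\ell_0(f)-P_p^\star(b)=\Delta(f)-\lambda^{\star T}(\ell(f)-b)$, so

$$
|\ell_0(f)-P_p^\star(b)|\le\Delta(f)+\|\lambda^\star\|\,V(f). \tag{1}
$$

Hence the Lagrangian minimizers at $\lambda^\star$ are precisely the global solutions of $(P_p)$. If the infimum is not attained, every minimizing sequence is asymptotically feasible and optimal.

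We let $b$ range over a closed, axis-parallel cube $\mathcal B$ of side $\sigma\le1$. We write $\pi(\mathcal F_\theta)$ for the fraction of $\mathcal B$, in outer Lebesgue measure, that is not exact.

## 3 Exact Solutions of Constrained Learning Problems

Like Elenter et al. (2024), we compare $(P_p)$ with an unparametrized problem, here posed over $L^2$. Let $l_i(a,x)=\mathbb E[\tilde\ell_i(a,x,y)\mid x]$ and $l=(l_1,\dots,l_m)$.

**Assumption 3.1.** Each $l_i(\cdot,x)$ is convex and has a Hessian that is bounded by $\beta_0$ and $\beta_0$-Lipschitz. The loss $l_0(\cdot,x)$ is $\mu$-strongly convex, and $l(\cdot,x)$ is $M$-Lipschitz. The functions $l_i(0,\cdot)$ are integrable, and $\nabla l_0(0,\cdot)\in L^2$.

**Assumption 3.2.** There are $f_0\in\mathcal F_\theta$ and $\xi,B>0$ such that $\ell(f_0)\preceq b-\xi\mathbf 1$ for all $b\in\mathcal B$, and $\ell_0(f_0)-\inf_{L^2}\ell_0\le B$.

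This is Slater's condition. It lets us restrict the multipliers to $\Lambda=[0,R]^m$ with $R=4B/\xi$. We do not require the constraint gradients to be linearly independent. Throughout, $C$ denotes constants that depend only on $m,\mu,M,\beta_0,B,\xi$.

Under Assumption 3.1, $L(\cdot,\lambda)$ has a unique minimizer $\phi_\lambda\in L^2$, whose value we call $g_u(\lambda)$. The function $\phi_\lambda(x)$ is differentiable in $\lambda$. We call its derivative $\dot\phi_{\lambda,u}$ in a unit direction $u$ the *sensitivity*. The next two assumptions measure how well the model represents $\phi_\lambda$ and $\dot\phi_{\lambda,u}$.

**Assumption 3.3.** For every $\lambda\in\Lambda$ there is $f\in\mathcal F_\theta$ with $\|f-\phi_\lambda\|\le\nu$, where $\nu>0$.

**Assumption 3.4.** For every $\lambda\in\Lambda$ there is $t_0>0$ with the following property. If $f\in\mathcal F_\theta$ satisfies $L(f,\lambda)\le g_p(\lambda)+t_0$ and $\|u\|=1$, then some $v\in L^2$ satisfies

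$$
\|v-\dot\phi_{\lambda,u}\|\le\zeta\qquad\text{and}\qquad f+tv\in\mathcal F_\theta\ \text{ for all }|t|\le t_0 .
$$

For a network with a free linear output layer, it suffices that a linear probe on the trained features fits the sensitivity to within $\zeta$. If the output layer also reads fixed features, for instance through a skip connection, it suffices that those features do so, whatever the rest of the architecture is. Section 5 treats models with no fixed features.

### 3.1 Exactness of dual learning at most levels

We first isolate the properties of $g_u$ that the argument uses. They make no reference to the form of the losses.

**Definition 3.1.** Let $R,\beta,\delta>0$, $\epsilon\ge0$ and $\gamma=\sqrt{2\beta\delta}$. A continuously differentiable function $\bar g$ on $\Lambda=[0,R]^m$ is a *$(\beta,\delta,\epsilon)$-reference* if the following hold for all $\lambda,\lambda'\in\Lambda$ and $f\in\mathcal F_\theta$.

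- **(R1)** $\bar g(\lambda')\le\bar g(\lambda)+\nabla\bar g(\lambda)^T(\lambda'-\lambda)-\frac1{2\beta}\|\nabla\bar g(\lambda')-\nabla\bar g(\lambda)\|^2$.
- **(R2)** $L(f,\lambda)\ge\bar g(\lambda)+\frac1{2\beta}\|\ell(f)-\nabla\bar g(\lambda)\|^2$, and $g_p(\lambda)\le\bar g(\lambda)+\delta$.
- **(R3)** $g_p-\bar g-\frac\epsilon2\|\cdot\|^2$ is concave on $\Lambda$.
- **(R4)** $4\gamma\le\beta R$, and for each $b\in\mathcal B$ all $\delta$-maximizers of $\bar g(\lambda)-\lambda^Tb$ over $\Lambda$ lie in $[0,R/2]^m$.

Conditions (R1) and (R2) say that $g_p$ is close to a smooth concave function, which is what near-feasibility bounds use. Condition (R3) is the additional ingredient. It says that $g_p$ has almost all the curvature of $\bar g$ at every point, so that little curvature is left for kinks.

**Proposition 3.1.** *If a $(\beta,\delta,\epsilon)$-reference exists, then all levels in $\mathcal B$ except for a fraction at most*

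$$
\frac m\sigma\,\big(16\gamma+\epsilon R\big)
$$

*are exact, with $\Gamma=6\beta$.*

The next lemma expresses these parameters in terms of the learning problem.

**Lemma 3.1.** *Under Assumptions 3.1–3.4 with $\nu\le1/C$, the function $g_u$ is a reference with $\beta=M^2/\mu$, $\delta\le C\nu^2$ and $\epsilon\le C(\nu+\zeta^2)$.*

Together they give the main result.

> **Theorem 3.1.** *Under Assumptions 3.1–3.4, for all $b\in\mathcal B$ except for a fraction at most $C(\nu+\zeta^2)/\sigma$, there is an optimal multiplier $\lambda^\star$, and*
> $$
> P_p^\star(b)=D_p^\star(b),\qquad V(f)^2\le\frac{6M^2}{\mu}\,\Delta(f)\quad\text{for all }f\in\mathcal F_\theta .
> $$
> *In particular, every Lagrangian minimizer at $\lambda^\star$ is feasible and globally optimal for $(P_p)$.*

The approximation error affects how often the dual method is exact, but it appears in neither conclusion. The next result shows that the exceptional set and the term $\zeta^2$ are both necessary.

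**Proposition 3.2.** *For every $m\ge1$ and $\nu,\zeta\in(0,1]$, there is a problem satisfying Assumptions 3.1–3.4 with $\sigma=1$ for which the fraction of levels with $P_p^\star(b)=D_p^\star(b)$ equals $(1-\zeta^2)^m$. It has a $(1,\nu^2/2,\zeta^2)$-reference with $R=6$.*

In this example $\pi\ge\frac12\min\{1,m\zeta^2\}$, whereas Proposition 3.1 gives $\pi\le m(16\nu+6\zeta^2)$. The term $m\epsilon$ is therefore sharp up to an absolute constant. Taking $\zeta=1$ shows that strong duality can fail at almost every level, however small $\nu$ is.

### 3.2 Proof Sketch

We outline the proof of Proposition 3.1. Complete proofs of all results are in the Appendix. The concave function $g_p$ is differentiable at almost every multiplier, but this does not help: a single kink is optimal for a whole set of levels, and these sets can cover almost all of $\mathcal B$.

#### 3.2.1 Dual function reflection

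Write $g_p=\bar g+w$ and consider its reflection $\bar g-w$. For an auxiliary level $c$, let $\lambda(c)$ maximize $\bar g(\lambda)-w(\lambda)-\lambda^Tc$. At this point, $g_p$ is touched from below by $2\bar g$ plus an affine function. A concave function touched from below by a smooth one has no kink there. After discarding the levels at which a constraint is about to become inactive, this makes $\lambda(c)$ the optimal multiplier of an exact level $T(c)$ close to $c$.

#### 3.2.2 Volume of the exact levels

It remains to show that $T$ loses little volume. On the active coordinates, $T(c)=c+2\nabla w(\lambda(c))$. Condition (R3) then gives

$$
|\det DT(c)|\ge1-2\epsilon\operatorname{tr}\big(-D\lambda(c)\big).
$$

The trace can be large at individual points. However, $\lambda_i(c)$ is bounded and monotone in $c_i$, so the average of the trace is at most $mR/(2\sigma)$. This is why no rank condition on the constraints is needed.

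## 4 Last Iterate Convergence

Elenter et al. (2024) bound the violation of the iterate with the best dual value, up to a term that depends on $\nu$ and on the step size. At most levels, we can control every iterate and remove both terms. Recall that Lemma 3.1 supplies the reference required below.

> **Theorem 4.1.** *Suppose that a $(\beta,\delta,\epsilon)$-reference exists, and fix $0<\kappa\le\beta$. All levels in $\mathcal B$ except for a fraction at most $\frac m\sigma\big(16\gamma+(\epsilon+\kappa)R\big)$ are exact and have the following property. If $\eta\le1/(8\beta)$ and $\rho\le\kappa R^2/5$, then every iterate of Algorithm 1 satisfies*
> $$
> \frac{V(f(t))^2}{6\beta}\ \le\ \Delta(f(t))\ \le\ \frac{mR^2}{\eta}\exp\Big(-\frac{\eta\kappa\,(t-1)}{3\sqrt m}\Big)+\frac{6\sqrt m}{\eta\kappa}\,\rho .
> $$

By (1), the objective converges to $P_p^\star(b)$ as well, up to an error that vanishes with the training accuracy $\rho$. For a target fraction $\pi_0$, take $\kappa=\min\{\beta,\pi_0\sigma/(mR)\}$ and $\eta=1/(8\beta)$. Outside an additional fraction $\pi_0$ of the levels, $\Delta\le\varepsilon$ is then reached after

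$$
O\Big(\Big(\sqrt m+\frac{m^{3/2}\beta R}{\pi_0\sigma}\Big)\log\frac{m\beta R^2}{\varepsilon}\Big)
$$

unconstrained trainings, each with $\rho$ proportional to $\varepsilon$.

## 5 Validation on Model Classes

The proofs in this section construct references, so Theorem 4.1 applies to both families below.

We first consider two-layer ReLU networks with an affine term, in which all weights are trained:

$$
\mathcal N_K=\Big\{x\mapsto a_0+a^Tx+\sum_{j=1}^K\alpha_j\,[\omega_j^Tx-s_j]_+\ :\ \|\omega_j\|=1\Big\}.
$$

For inputs with a positive density, these classes are non-convex at every width $K\ge1$. Nothing in their definition forces a trained network to contain the features that Assumption 3.4 asks for. We show that fitting a generic target does.

> **Theorem 5.1.** *Let $x\in\mathbb R^d$ have a finite second moment and a density $p(x)\ge c_0(1+\|x\|)^{-n}$ for some $c_0,n>0$. Let Assumption 3.1 hold with $k=1$, and suppose some $\phi\in L^2$ has $\ell(\phi)\prec b$ for all $b\in\mathcal B$. Then, for every $h$ in a dense $G_\delta$ subset of $L^2$, the problem with objective $\ell_0(f)-\mathbb E[hf]$ satisfies*
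> $$
> \lim_{K\to\infty}\pi(\mathcal N_K)=0 .
> $$

For the squared error with constraints that do not involve the labels, a generic $h$ simply means a generic regression function.

Assumption 3.3 can require a model whose size is exponential in the input dimension. Our second result does without it. In the setting of Example 2.1, consider classes $\mathcal F_1,\mathcal F_2,\ldots\subset L^2$ such that:

- **(C1)** If $f\in\mathcal F_j$ and $\Psi(\cdot,z)$ is Lipschitz for every $z$, then $x\mapsto\Psi(f(x),z(x))$ belongs to $\mathcal F_j$.
- **(C2)** $\mathcal F_j+\mathcal F_j\subseteq\mathcal F_{j+1}$.

Decision trees of depth at most $2^j$, with one value per leaf and group, satisfy these conditions. So do arbitrarily wired networks with at most $2^j$ units whose output is read from a table indexed by the group and the signs of some of the units. Let $\mathcal E_j=\inf_{f\in\mathcal F_j}\mathbb E\|y-f(x)\|^2$ be the learning curve of *unconstrained* regression.

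> **Theorem 5.2.** *Consider Example 2.1 with any data distribution. If (C1) and (C2) hold, and Assumption 3.2 holds for $\mathcal F_1$, then*
> $$
> \pi(\mathcal F_j)\le\frac C\sigma\sqrt{\mathcal E_j-\mathcal E_{j+1}}\qquad\text{and hence}\qquad\sum_{j\ge1}\pi(\mathcal F_j)^2\le\frac{C^2}{\sigma^2}.
> $$

Thus $\pi(\mathcal F_j)\le\pi_0$ at all but $C^2/(\sigma\pi_0)^2$ scales $j$. This number does not depend on the input dimension or on the complexity of the target. The model may be far from the functional solution, provided that doubling it brings little gain. Exploiting a flat stretch of the learning curve is an idea from Trevisan et al. (2009), Błasiok et al. (2024) and Eaton et al. (2026). Our proof also replaces the labels by a predictor, as in omniprediction (Gopalan et al., 2022).

## 6 Conclusion

We showed that ordinary Lagrangian duality is exact at most constraint levels for a range of finite non-convex models. At these levels, the last iterate of dual ascent converges to feasibility and global optimality without randomization. The deciding property is whether trained models can follow the sensitivity of the functional solution.

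These results do not certify a level fixed in advance, and Proposition 3.2 shows that our assumptions cannot do so. Like earlier analyses, ours assumes approximate global minimization of the Lagrangian, and it does not address estimation error. Theorem 5.1 gives no rate. Whether it extends to compactly supported inputs, or to deep networks with neither fixed features nor a quantized output, remains open.

## A Appendix

### A.1 Standard facts and additional definitions

We use the following results.

- **(F1)** (Alexandrov; Rockafellar and Wets, 1998, Theorem 13.51.) Let $Q:\mathbb R^m\to\mathbb R$ be convex. At almost every $c$, there is a symmetric $A(c)\succeq0$ such that $\nabla Q(c')=\nabla Q(c)+A(c)(c'-c)+o(\|c'-c\|)$, where $c'$ ranges over points of differentiability.
- **(F2)** (Area formula; Federer, 1969, 3.2.3.) If $T:\mathbb R^m\to\mathbb R^m$ is Lipschitz and $E$ is measurable, then $\int_E|\det DT|=\int\#(E\cap T^{-1}(b))\,db$.
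- **(F3)** (Schwarz.) A continuous function $F$ on an interval is concave if $\limsup_{t\downarrow0}t^{-2}[F(s+t)+F(s-t)-2F(s)]\le0$ at every interior point $s$.
- **(F4)** (Ostrowski–Taussky.) If a real square matrix has symmetric part $S\succ0$, then its determinant is at least $\det S$.
- **(F5)** (Hornik, 1991.) Two-layer networks with a bounded non-constant activation are dense in $L^2$ of every finite measure on $\mathbb R^d$. This applies to the activation $[s]_+-[s-1]_+$.

In Sections A.1–A.3, fix a reference $\bar g$ and put $w=g_p-\bar g\in[0,\delta]$. By (R1), $\bar g$ is concave and its gradient is $\beta$-Lipschitz. By (R2),

$$
\|\ell(f)-\nabla\bar g(\lambda)\|^2\le\gamma^2+2\beta\,[L(f,\lambda)-g_p(\lambda)]. \tag{2}
$$

So for each $\lambda\in\Lambda$ we can fix a minimizing sequence of $L(\cdot,\lambda)$ along which $\ell$ converges. Its limit $q$, and $\bar q=\nabla\bar g(\lambda)$, satisfy

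$$
\|q-\bar q\|\le\gamma,\qquad g_p(\lambda')\le g_p(\lambda)+q^T(\lambda'-\lambda)\quad\text{for all }\lambda'\succeq0. \tag{3}
$$

In particular, $g_p$ is Lipschitz on $\Lambda$. This conclusion uses only (R1) and (R2).

Define the convex function

$$
Q(c)=\max_{\lambda\in\Lambda}\ \bar g(\lambda)-w(\lambda)-\lambda^Tc .
$$

Let $\mathcal B_0\subseteq\mathcal B$ be a Borel set of full measure on which (F1) holds. For $c\in\mathcal B_0$, the maximizer $\lambda=\lambda(c)=-\nabla Q(c)$ is unique. It is a $\delta$-maximizer of $\bar g(\lambda)-\lambda^Tc$, so it lies in $[0,R/2]^m$. We write $I$ for its support, $J$ for the remaining indices, and $q,\bar q$ for the vectors in (3).

Call $c\in\mathcal B_0$ *$i$-degenerate* if $\lambda_i\le2\gamma/\beta$ and $|c_i-\bar q_i|\le2\gamma$. Call it *regular* if it is not $i$-degenerate for any $i$. Finally, define $T(c)$ by $T(c)_I=q_I$ and $T(c)_J=c_J$.

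### A.2 Proof of Lemmas A.1 and A.2: Dual function reflection

**Lemma A.1.** *The levels that are not regular form a fraction at most $12m\gamma/\sigma$ of $\mathcal B$.*

*Proof.* Suppose $c$ and $c'$ are $i$-degenerate and differ only in coordinate $i$, with $c_i'-c_i=r>0$. Let $\lambda,\lambda'$ be their maximizers. Then

$$
\bar g(\lambda')-w(\lambda')-\lambda'^Tc\ \ge\ Q(c')\ \ge\ Q(c)-r\lambda_i\ \ge\ Q(c)-2r\gamma/\beta .
$$

So $\lambda'$ is a $(\delta+2r\gamma/\beta)$-maximizer of $\bar g(\cdot)-(\cdot)^Tc$, while $\lambda$ is a $\delta$-maximizer.

Let $\lambda^\circ$ be an exact maximizer of this function over $\Lambda$. By (R1) at $\lambda^\circ$ and first-order optimality, the gradient of $\bar g$ at any $s$-maximizer is within $\sqrt{2\beta s}$ of $\nabla\bar g(\lambda^\circ)$. Therefore

$$
r\le4\gamma+\|\bar q'-\bar q\|\le5\gamma+\sqrt{\gamma^2+4\gamma r},
$$

which forces $r\le12\gamma$. Fubini's theorem and a sum over $i$ give the claim. ∎

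**Lemma A.2.** *Let $c$ be regular, $\lambda=\lambda(c)$, $b=T(c)$ and $a=b_J-\bar q_J$.*

*(i) We have $b_I-c_I=2(q_I-\bar q_I)=2\nabla_Iw(\lambda)$, where $\nabla_I$ is the gradient along the face $\{\lambda_J=0\}$. Moreover, $a\succ2\gamma\mathbf 1$.*

*(ii) The multiplier $\lambda^\star=\lambda$ is optimal for the level $b$.*

*(iii) For every $f\in\mathcal F_\theta$, the vector $s=\ell(f)-b$ satisfies $\|s_I\|^2\le4\beta\Delta(f)$. There is $e\in\mathbb R^J$ with $\|e\|^2\le2\beta\Delta(f)$ and $|s_j+a_j-e_j|\le a_j/2$ for all $j\in J$. In particular, $V(f)^2\le6\beta\Delta(f)$.*

*Proof.* (i) We have $\bar g-w=2\bar g-g_p$. The optimality of $\lambda$ and the smoothness of $\bar g$ thus give

$$
g_p(\lambda')\ge g_p(\lambda)+(2\bar q-c)^T(\lambda'-\lambda)-\beta\|\lambda'-\lambda\|^2\quad\text{for all }\lambda'\in\Lambda. \tag{4}
$$

Comparing (4) with (3) shows that $q_I=2\bar q_I-c_I=\nabla_Ig_p(\lambda)$ and $q_J\succeq2\bar q_J-c_J$. This gives the first claim. It also gives $|c_i-\bar q_i|\le\gamma$ on $I$ and $c_j-\bar q_j\ge-\gamma$ on $J$. Regularity now implies $\lambda_i>2\gamma/\beta$ on $I$ and $a_j>2\gamma$ on $J$.

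(ii) We have $b_j-q_j\ge a_j-\gamma\ge a_j/2$ on $J$. Hence (3) gives, for all $\lambda'\succeq0$,

$$
g_p(\lambda')-\lambda'^Tb\le g_p(\lambda)-\lambda^Tb-\tfrac12a^T\lambda'_J . \tag{5}
$$

(iii) Suppose first that $\|s_I\|\le4\gamma$. Let $\lambda'_I=\lambda_I-s_I/(2\beta)$ and $\lambda'_J=0$. Then $\lambda'\in\Lambda$, because $2\gamma/\beta<\lambda_i\le R/2$ on $I$. Combining $L(f,\lambda')\ge g_p(\lambda')$ with (4) yields

$$
\Delta(f)-\frac{\|s_I\|^2}{2\beta}\ge-\frac{\|s_I\|^2}{4\beta}.
$$

If instead $\|s_I\|>4\gamma$, then (2) and $\|b_I-\bar q_I\|\le\gamma$ yield

$$
2\beta\Delta(f)\ge(\|s_I\|-\gamma)^2-\gamma^2\ge\|s_I\|^2/2 .
$$

In both cases $\|s_I\|^2\le4\beta\Delta(f)$.

By (2), the vector $s_J+a=\ell_J(f)-\bar q_J$ has norm at most $\gamma+\sqrt{2\beta\Delta(f)}$. Split it into a vector of norm at most $\gamma$ and a vector $e$ of norm at most $\sqrt{2\beta\Delta(f)}$. Since $\gamma\le a_j/2$, this $e$ has the stated property, and $[s_j]_+\le|e_j|$. ∎

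### A.3 Proof of Proposition 3.1: Volume of the exact levels

Let $E$ be the set of regular levels at distance more than $2\gamma$ from the boundary of $\mathcal B$. Lemma A.1 gives $\operatorname{vol}(E)\ge\sigma^m(1-16m\gamma/\sigma)$. Lemma A.2(i) gives $\|T(c)-c\|\le2\gamma$, so $T(E)\subseteq\mathcal B$. Let $E_I$ be the part of $E$ on which $\lambda(c)$ has support $I$.

**Increments of $T$.** Take $c,c'\in E_I$. Apply Lemma A.2(iii), at $c$, to the minimizing sequence that defines $q'$. Passing to the limit and using (3),

$$
\|q'_I-q_I\|^2\le4\beta\big[g_p(\lambda')+q'^T(\lambda-\lambda')-g_p(\lambda)\big]\le4\beta\,(q-q')^T(\lambda'-\lambda).
$$

Since $\lambda'-\lambda$ is supported on $I$ and $c_I=2\bar q_I-q_I$, it follows that

$$
\|q'_I-q_I\|\le4\beta\|\lambda'-\lambda\|,\qquad\|c'_I-c_I\|\le6\beta\|\lambda'-\lambda\|. \tag{6}
$$

Lemma A.2(i) and (R3) also give

$$
\big(T(c')-T(c)-(c'-c)\big)^T(\lambda'-\lambda)\le2\epsilon\|\lambda'-\lambda\|^2. \tag{7}
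$$

**The Jacobian.** By (F1), $\lambda(\cdot)$ has a finite pointwise Lipschitz constant at every point of $E_I$. So $E_I$ is a countable disjoint union of measurable pieces on which $\lambda(\cdot)$ is Lipschitz. By (6), $T$ is Lipschitz on each piece, and we extend it from that piece to a Lipschitz map on $\mathbb R^m$.

Almost every point $c$ of a piece is a density point at which the extension has a derivative $N$. Put $A=A(c)$, so that $\lambda(\cdot)$ has derivative $-A$. At a density point, $c'$ can approach $c$ within the piece with any limiting direction $u$. The definitions of $E_I$ and $T$, together with (6) and (7), therefore give

$$
(Au)_J=0,\qquad(Nu)_J=u_J,\qquad\|u_I\|\le6\beta\|Au\|,\qquad(Nu)^TAu\ge u^TAu-2\epsilon\|Au\|^2 .
$$

Thus the symmetric matrix $A$ vanishes outside its $I\times I$ block $A_I$, this block is positive definite, and $\det N=\det N_I$. The last inequality says that the symmetric part of $A_I^{1/2}N_IA_I^{-1/2}$ dominates $\mathrm{Id}-2\epsilon A_I$. If $2\epsilon\operatorname{tr}A<1$, then (F4) yields

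$$
|\det N|\ge\det(\mathrm{Id}-2\epsilon A_I)\ge1-2\epsilon\operatorname{tr}A .
$$

The bound $|\det N|\ge1-2\epsilon\operatorname{tr}A$ is trivial otherwise, and also when $I$ is empty.

**Integration.** On almost every segment of $\mathcal B$ parallel to the $i$-th axis, $-\lambda_i(c)$ is nondecreasing, lies in $[-R/2,0]$, and has derivative $A_{ii}$ almost everywhere. Hence $\int_{\mathcal B}\operatorname{tr}A\le mR\sigma^{m-1}/2$.

The negative of an optimal multiplier for $b$ is a subgradient of the convex function $D_p^\star$ at $b$. So, outside a null set of levels, there is at most one optimal multiplier. The pair $(T(c),\lambda(c))$ determines $c$, so almost every $b$ has at most one preimage in $E$. Summing (F2) over all pieces,

$$
\operatorname{vol}(T(E))\ge\operatorname{vol}(E)-\epsilon mR\sigma^{m-1}\ge\sigma^m\Big[1-\frac m\sigma(16\gamma+\epsilon R)\Big].
$$

**Strong duality.** Let $P_\pm(b)=\lim_{t\downarrow0}P_p^\star(b\pm t\mathbf 1)$. For $b\in T(E)$, Lemma A.2 shows that a minimizing sequence of $L(\cdot,\lambda^\star)$ has $V\to0$ and $\ell_0\to D_p^\star(b)$. With weak duality, this gives

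$$
P_+(b)\le D_p^\star(b)\le P_p^\star(b)\le P_-(b).
$$

Since $P_p^\star$ is monotone, the functions $P_\pm$ are semicontinuous and differ at only countably many points of each line parallel to $\mathbf 1$. So they agree almost everywhere, and almost every level in $T(E)$ is exact with $\Gamma=6\beta$. ∎

### A.4 Proof of Lemma 3.1 and Theorem 3.1: Curvature of the dual function

Put $l_\lambda=l_0+\lambda^Tl$, so that $\phi_\lambda(x)$ minimizes $l_\lambda(\cdot,x)$. Fix a unit vector $u$ and let

$$
H=\nabla^2l_\lambda(\phi_\lambda(x),x),\qquad Z=\nabla(u^Tl)(\phi_\lambda(x),x).
$$

The implicit function theorem gives $\dot\phi:=\dot\phi_{\lambda,u}=-H^{-1}Z$. This is pointwise bounded by $M/\mu$ and continuous in $(\lambda,u)$. By dominated convergence, $g_u$ is twice continuously differentiable, with

$$
\nabla g_u(\lambda)=\ell(\phi_\lambda),\qquad u^T\nabla^2g_u(\lambda)u=-\mathbb E[\dot\phi^TH\dot\phi].
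$$

**Lemma A.3.** *Let Assumption 3.1 hold. For $\lambda\in\Lambda$, $f,v\in L^2$, $t>0$ and $r=\|f-\phi_\lambda\|+t\|v\|$,*

$$
\frac{L(f+tv,\lambda+tu)+L(f-tv,\lambda-tu)-2L(f,\lambda)}{t^2}\le u^T\nabla^2g_u(\lambda)u+C\big(\|v-\dot\phi\|^2+r+r^2\big).
$$

*Proof.* By Taylor's formula, the left side equals $\mathbb E[v^TH'v+2Z'^Tv]$, where

$$
H'=\int_{-1}^1(1-|s|)\,\nabla^2l_\lambda(f+stv,x)\,ds,\qquad Z'=\frac12\int_{-1}^1\nabla(u^Tl)(f+stv,x)\,ds .
$$

The matrix $H'$ is pointwise bounded by $C$. The $L^2$ norms of $H'-H$ and $Z'-Z$ are at most $Cr$. With $e=v-\dot\phi$ and $Z=-H\dot\phi$, we have

$$
v^TH'v+2Z'^Tv=-\dot\phi^TH\dot\phi+e^TH'e+(\dot\phi+2e)^T(H'-H)\dot\phi+2(Z'-Z)^T(\dot\phi+e).
$$

Because $\dot\phi$ is pointwise bounded, the last three terms have total expectation at most $C\|e\|^2+Cr(1+\|e\|)$. The inequality $2r\|e\|\le r^2+\|e\|^2$ finishes the proof. ∎

We now verify Definition 3.1 for $\bar g=g_u$ and $\beta=M^2/\mu$.

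**(R1) and (R2).** For all $f\in L^2$, strong convexity gives

$$
L(f,\lambda)\ge g_u(\lambda)+\frac\mu2\|f-\phi_\lambda\|^2\ge g_u(\lambda)+\frac1{2\beta}\|\ell(f)-\nabla g_u(\lambda)\|^2. \tag{8}
$$

Using (8) at $\lambda'$ with $f=\phi_\lambda$ proves (R1). The gradient of $L(\cdot,\lambda)$ vanishes at $\phi_\lambda$, so Assumption 3.3 gives $g_p\le g_u+\delta$ with $\delta=(1+mR)\beta_0\nu^2/2$. This proves (R2).

**(R3).** Take $\lambda$ in the interior of $\Lambda$ and a small $t>0$. Choose $f\in\mathcal F_\theta$ with $L(f,\lambda)\le g_p(\lambda)+t^3$, and take $v$ from Assumption 3.4. Then $\|v\|\le M/\mu+\zeta$, and (8) gives $\|f-\phi_\lambda\|^2\le2(\delta+t^3)/\mu$. Moreover, $g_p(\lambda\pm tu)\le L(f\pm tv,\lambda\pm tu)$. For $\nu\le1$, Lemma A.3 thus shows that $w=g_p-g_u$ satisfies

$$
\limsup_{t\downarrow0}\frac{w(\lambda+tu)+w(\lambda-tu)-2w(\lambda)}{t^2}\le C(\nu+\zeta^2)=:\epsilon .
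$$

Since $w$ is continuous on $\Lambda$, (F3) proves (R3).

**(R4).** We argue for any $\bar g$ that satisfies (R2). A $\delta$-maximizer $\lambda$ obeys

$$
\inf_{L^2}\ell_0-2\delta\le\bar g(0)-\delta\le\bar g(\lambda)-\lambda^Tb\le\ell_0(f_0)-\xi\|\lambda\|_1 .
$$

So $\|\lambda\|_1\le(B+2\delta)/\xi$. Hence (R4) holds whenever $\delta\le B/2$ and $4\gamma\le\beta R$, which is the case for $\nu\le1/C$.

This proves Lemma 3.1. Theorem 3.1 follows from Proposition 3.1 when $\nu\le1/C$. Otherwise it is vacuous, since $\sigma\le1$. ∎

### A.5 Proof of Proposition 3.2: Sharpness

Let the input take a single value, so that a model is a vector $f=(f_1,\dots,f_m)\in(\mathbb R^2)^m$. Put $\mathbf e=(1,0)$ and $\mathbf n=(\zeta,\sqrt{1-\zeta^2})$, and fix an integer $N\ge\sqrt m/\nu$. Define

$$
\ell_0(f)=\tfrac12\|f\|^2,\qquad\ell_i(f)=\mathbf e^Tf_i,\qquad\mathcal F_\theta=\{f:\mathbf n^Tf_i\in(\zeta/N)\mathbb Z\ \text{ for all }i\},\qquad\mathcal B=[-2,-1]^m .
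$$

Every vector is within $\nu$ of $\mathcal F_\theta$, so Assumptions 3.1–3.3 hold. We have $\phi_\lambda=(-\lambda_i\mathbf e)_i$. Each sensitivity is at distance $\zeta$ from the subspace $\{v:\mathbf n^Tv_i=0\text{ for all }i\}$, which gives Assumption 3.4. Also,

$$
g_u(\lambda)=-\tfrac12\|\lambda\|^2,\qquad g_p(\lambda)-g_u(\lambda)=\frac{\zeta^2}2\sum_i\operatorname{dist}(\lambda_i,\mathbb Z/N)^2 .
$$

Conditions (R1)–(R3) follow with the stated parameters. The $\delta$-maximizers in (R4) are within $\nu\le1$ of $-b$, so (R4) holds with $R=6$.

The problem separates over $i$, and its primal and dual optima are attained. The minimizer at $\lambda_i=0$ is $f_i=0$, which is infeasible. So the gap is zero exactly when each $b_i$ equals the constraint value of a Lagrangian minimizer at some $\lambda_i>0$.

These minimizers are the projections of $-\lambda_i\mathbf e$ onto a nearest line. Their constraint values are

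$$
-\frac jN-(1-\zeta^2)\Big(\lambda_i-\frac jN\Big),\qquad j\in\mathbb Z,\quad\Big|\lambda_i-\frac jN\Big|\le\frac1{2N}.
$$

They cover a fraction $1-\zeta^2$ of $[-2,-1]$. Taking the product over $i$ proves the claim. ∎

### A.6 Proof of Theorem 4.1: Last iterate convergence

**Quadratic growth.** We first need a quantitative form of generic quadratic growth (Drusvyatskiy and Lewis, 2011). Let

$$
Q_\kappa(c)=\max_{\lambda\in\Lambda}\ g_p(\lambda)+\frac\kappa2\|\lambda\|^2-\lambda^Tc .
$$

If $\lambda$ attains this maximum and $b=c-\kappa\lambda$, then rearranging gives

$$
g_p(\lambda')-\lambda'^Tb\le g_p(\lambda)-\lambda^Tb-\frac\kappa2\|\lambda'-\lambda\|^2\quad\text{for all }\lambda'\in\Lambda. \tag{9}
$$

Let $S\subseteq\mathcal B$ be the compact set of levels obtained in this way from $c\in\mathcal B'=\mathcal B\cap(\mathcal B+\kappa R\mathbf 1)$. Since $b\in c+\kappa\,\partial Q_\kappa(c)$, the proximal map of $\kappa Q_\kappa$ sends $S$ onto $\mathcal B'$. This map is $1$-Lipschitz, so $\operatorname{vol}(S)\ge\operatorname{vol}(\mathcal B')\ge\sigma^m(1-m\kappa R/\sigma)$.

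Fix an exact level $b\in T(E)\cap S$. The excluded fraction is at most the one claimed. Take $\lambda^\star,I,J,a$ from Lemma A.2. Since $\lambda^\star\in\Lambda$ is optimal, it is the point $\lambda$ in (9). Define

$$
G(\lambda)=D_p^\star(b)-g_p(\lambda)+\lambda^Tb,\qquad\Phi(\lambda)=\|\lambda-\lambda^\star\|^2+3\eta\,a^T\lambda_J .
$$

Suppose $\lambda\succeq0$ and $\Phi(\lambda)\le mR^2$. Then $\lambda^\star+(\lambda-\lambda^\star)/(2\sqrt m)$ lies in $\Lambda$. Convexity of $G$ and (9) give $G(\lambda)\ge\kappa\|\lambda-\lambda^\star\|^2/(4\sqrt m)$. By (5), $G(\lambda)\ge a^T\lambda_J/2$. Since $6\eta\le1/\kappa$, we conclude that

$$
\Phi(\lambda)\le\frac{5\sqrt m}{\kappa}\,G(\lambda). \tag{10}
$$

**One step.** Write $\lambda=\lambda(t)$, $\lambda^+=\lambda(t+1)$, $s=\ell(f(t))-b$ and $\Delta=\Delta(f(t))$. Take $e$ from Lemma A.2(iii). For $i\in I$, the projection is nonexpansive, so

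$$
(\lambda_i^+-\lambda_i^\star)^2\le(\lambda_i-\lambda_i^\star)^2+2\eta s_i(\lambda_i-\lambda_i^\star)+\eta^2s_i^2 .
$$

For $j\in J$, put $r_j=\lambda_j^+-\lambda_j$. Since $\lambda_j^+(r_j-\eta s_j)=0$, the $j$-th term of $\Phi$ changes by exactly $2\eta s_j\lambda_j+X_j$, where

$$
X_j=2\eta r_j\big(s_j+\tfrac32a_j\big)-r_j^2 .
$$

We claim that $X_j\le2\eta^2e_j^2$.

- If $r_j\le0$, use $s_j+\frac32a_j\ge e_j$ to get $X_j\le2\eta r_je_j-r_j^2\le\eta^2e_j^2$.
- If $r_j>0$, then $r_j=\eta s_j$ and $0<s_j+a_j/2\le e_j$. So $X_j=\eta^2(s_j^2+3a_js_j)\le2\eta^2(s_j+a_j/2)^2\le2\eta^2e_j^2$.

Summing over all coordinates and using Lemma A.2(iii),

$$
\Phi(\lambda^+)\le\Phi(\lambda)+2\eta\,s^T(\lambda-\lambda^\star)+8\eta^2\beta\Delta .
$$

Step 1 of the algorithm gives $s^T(\lambda^\star-\lambda)\ge\Delta+G(\lambda)-\rho$. As $8\eta\beta\le1$, we obtain

$$
\Phi(\lambda^+)\le\Phi(\lambda)-\eta\Delta-2\eta G(\lambda)+2\eta\rho. \tag{11}
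$$

**Iteration.** Let $\Phi_t=\Phi(\lambda(t))$ and $\vartheta=2\eta\kappa/(5\sqrt m)$. We have $\Phi_1\le mR^2$ and $2\eta\rho/\vartheta=5\sqrt m\rho/\kappa\le mR^2$. By induction, (10) and (11) give $\Phi_{t+1}\le(1-\vartheta)\Phi_t+2\eta\rho\le mR^2$ for all $t$. Hence

$$
\Phi_t\le mR^2e^{-\vartheta(t-1)}+5\sqrt m\rho/\kappa .
$$

Finally, (11) gives $\Delta(f(t))\le\Phi_t/\eta+2\rho$. The stated bound follows from $\vartheta\ge\eta\kappa/(3\sqrt m)$ and $\eta\kappa\le1/8$. ∎

### A.7 Proof of Theorem 5.1: Two-layer networks

For $\theta=(\omega,s)\in\mathbb S^{d-1}\times\mathbb R$, let $\psi_\theta(x)=[\omega^Tx-s]_+$. The map $\theta\mapsto\psi_\theta\in L^2$ is continuous, and $\psi_\theta-\psi_{-\theta}$ is affine. For a nonempty open set $U$ of parameters, let $W_U$ be the closed span of the affine functions and the neurons $\psi_\theta$ with $\theta\notin U\cup(-U)$.

**Step 1: $W_U^\perp$ is infinite-dimensional.** We use the classical inversion of the Radon transform. Fix an integer $N>n+d+1$. Choose nonzero smooth bump functions $\chi_1,\chi_2$ such that $\chi(\omega,s)=\chi_1(\omega)\chi_2^{(N)}(s)$ is supported in $U$. Put $X(\theta)=\chi(\theta)+\chi(-\theta)$. Since $X$ is even, the formula

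$$
F(r\omega)=\int\partial_s^2X(\omega,s)\,e^{-irs}\,ds,\qquad r\in\mathbb R,\quad\omega\in\mathbb S^{d-1},
$$

defines a function on $\mathbb R^d$ with $F(-\cdot)=\overline{F}$. It equals $r^{N+2}$ times a function that is smooth in $\omega$ and Schwartz in $r$. So its derivatives up to order $N$ are continuous and integrable. Its inverse Fourier transform $\varrho$ is therefore real and satisfies $\varrho(x)=O((1+\|x\|)^{-N})$.

The image of the signed measure $\varrho(x)\,dx$ under $x\mapsto\omega^Tx$ has Fourier transform $r\mapsto F(r\omega)$, and hence has density $\partial_s^2X(\omega,\cdot)$. Integration by parts shows that $\varrho$ annihilates affine functions and that $\int\varrho\,\psi_\theta\,dx=X(\theta)$.

The lower bound on $p$ gives $\varrho/p\in L^2$, so $\varrho/p\in W_U^\perp$. We may choose infinitely many $\chi$ whose supports and reflected supports are all disjoint. The resulting elements of $W_U^\perp$ are linearly independent.

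**Step 2: generic solutions lie in no $W_U$.** Let $\phi_\lambda^h$ be the Lagrangian minimizer for the tilted objective. In terms of the untilted Lagrangian, it solves $\nabla_fL(\phi,\lambda)=h$. For $\lambda$ in a box $[0,R']^m$, the map $\nabla_fL$ is Lipschitz and $\mu$-strongly monotone in $\phi$, and $M$-Lipschitz in $\lambda$. So $\phi_\lambda^h$ is continuous in $(h,\lambda)$, and the set

$$
\mathcal Z=\{h:\ \phi_\lambda^h\in W_U\text{ for some }\lambda\in[0,R']^m\}
$$

is closed.

Fix $h$ and a subspace $Y\subset W_U^\perp$ of dimension $m+1$. Suppose $e,e'\in Y$ are such that $h+e$ and $h+e'$ lie in $\mathcal Z$, with witnesses $(\lambda,\phi)$ and $(\lambda',\phi')$. Then

$$
0=\langle e-e',\phi-\phi'\rangle\ge\mu\|\phi-\phi'\|^2-M\|\lambda-\lambda'\|\,\|\phi-\phi'\| .
$$

So $\|\phi-\phi'\|$, and therefore $\|e-e'\|$, is at most a constant times $\|\lambda-\lambda'\|$. The set $\{e\in Y:h+e\in\mathcal Z\}$ is thus a Lipschitz image of a subset of $\mathbb R^m$, and has measure zero in $Y$. Hence $\mathcal Z$ has empty interior.

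Let $U$ range over a countable base and $R'$ over the positive integers. By Baire's theorem, all $h$ in a dense $G_\delta$ set satisfy $\phi_\lambda^h\notin W_U$ for every $\lambda\succeq0$ and every nonempty open $U$. Fix such an $h$ and drop it from the notation. The tilted losses still satisfy Assumption 3.1.

**Step 3: the remaining assumptions.** By (F5), some fixed network is strictly feasible on $\mathcal B$. So Assumption 3.2 holds for all large $K$, with constants independent of $K$. The set $\{\phi_\lambda:\lambda\in\Lambda\}$ is compact, so Assumption 3.3 holds with $\nu=\nu_K\to0$.

Fix $\zeta>0$. The set of sensitivities is compact in $L^2$, by dominated convergence. Choose finitely many networks that approximate all its elements to within $\zeta/2$. Around each of their neurons, choose an open set $U_j$ of parameters. Make these sets so small that moving the neurons within them changes each network by at most $\zeta/2$. By Step 2 and compactness,

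$$
d_0=\min_j\min_{\lambda\in\Lambda}\operatorname{dist}(\phi_\lambda,W_{U_j})>0 .
$$

For large $K$ and small $t_0$, (8) shows that every $t_0$-minimizer $f\in\mathcal N_K$ of $L(\cdot,\lambda)$ has $\|f-\phi_\lambda\|<d_0$. So $f\notin W_{U_j}$, and $f$ has a neuron in $U_j\cup(-U_j)$ for every $j$.

The span of the neurons of $f$ and the affine functions therefore contains a point within $\zeta$ of every sensitivity. Adding an element of this span to $f$ keeps it in $\mathcal N_K$, so Assumption 3.4 holds. Theorem 3.1 gives $\limsup_K\pi(\mathcal N_K)\le C\zeta^2/\sigma$, and $\zeta$ was arbitrary. ∎

### A.8 Proof of Theorem 5.2: Exactness without near-universality

The losses of Example 2.1 satisfy Assumption 3.1, and we take $\mu,M,\beta_0$ to be valid for every label in the unit ball. By (C1), $0\in\mathcal F_j$, so the classes are nested and $\mathcal E_1\le1$. Fix $j$ and $\alpha>\sqrt{\mathcal E_j-\mathcal E_{j+1}}$. We prove that $\pi(\mathcal F_j)\le C\alpha/\sigma$, for which we may assume $\alpha\le1/C\le1$.

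**A surrogate problem.** For a small $\alpha'>0$, choose $\hat y\in\mathcal F_j$ with

$$
\mathbb E\|y-\hat y\|^2\le\mathcal E_j+\alpha'^2\le\mathcal E_{j+1}+\alpha^2 .
$$

By (C1), we may project its values onto the unit ball. Replace $y$ by $\hat y(x)$ in all the losses. Denote the resulting risks, Lagrangian, unparametrized minimizer and unparametrized dual function by $\hat\ell_i$, $\hat L$, $\hat\phi_\lambda$ and $\hat g$.

Put $\Omega_\lambda=\Omega_0+\sum_i\lambda_i\Omega_i$ and $\tau_\lambda=1+\sum_i\lambda_i\tau_i\ge1$. Then

$$
\nabla\Omega_\lambda(\hat\phi_\lambda(x),z)=\tau_\lambda(z)\,\hat y(x). \tag{12}
$$

By strong convexity, $\hat\phi_\lambda$ is a Lipschitz function of $\hat y$ for each $z$, so $\hat\phi_\lambda\in\mathcal F_j$. It is bounded uniformly in $\hat y$ and $\lambda\in\Lambda$. We can therefore choose $\alpha'$ so that $\alpha'\|\hat\phi_\lambda\|\le\alpha^2$.

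**The surrogate risks are accurate.** Suppose the whole line $\hat y+\mathbb R\psi$ lies in $\mathcal F_{j+1}$. Minimizing the squared error along it gives

$$
|\mathbb E[\psi^T(y-\hat y)]|\le\alpha\|\psi\|. \tag{13}
$$

If the line lies in $\mathcal F_j$, the same bound holds with $\alpha'$ in place of $\alpha$. By (C1) and (C2), the first case covers $\psi=\tau_if$ and $\psi=\tau_i(f-\hat\phi_\lambda)$ for $f\in\mathcal F_j$. The second covers $\psi=\tau_i\hat\phi_\lambda$. Writing $r=\|f-\hat\phi_\lambda\|$, we obtain

$$
|\ell_i(f)-\hat\ell_i(f)|=|\mathbb E[\tau_if^T(y-\hat y)]|\le\alpha r+\alpha^2,\qquad i=0,\dots,m .
$$

Together with (8) for the surrogate, this gives, for a constant $C_1\le C$,

$$
L(f,\lambda)\ge\hat g(\lambda)+\frac\mu2r^2-(1+mR)(\alpha r+\alpha^2)\ge\hat g(\lambda)-C_1\alpha^2+\frac\mu4(r^2+\alpha^2). \tag{14}
$$

It also gives

$$
\|\ell(f)-\nabla\hat g(\lambda)\|\le(M+\sqrt m)(r+\alpha),\qquad g_p(\lambda)\le L(\hat\phi_\lambda,\lambda)\le\hat g(\lambda)+(1+mR)\alpha^2 .
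$$

Hence $\bar g=\hat g-C_1\alpha^2$ satisfies (R2) with $\beta=4(M+\sqrt m)^2/\mu$ and $\delta\le C\alpha^2$. It satisfies (R1) and (R4) by the arguments of Section A.4.

**Curvature.** By (12), $\hat y$ can be recovered from $\hat\phi_\lambda$ and $z$. So the surrogate sensitivity in direction $u$ equals $\Psi(\hat\phi_\lambda,z)$, where

$$
\Psi(a,z)=-\nabla^2\Omega_\lambda(a,z)^{-1}\sum_{i=1}^mu_i\Big[\nabla\Omega_i(a,z)-\tau_i(z)\,\Pi\Big(\frac{\nabla\Omega_\lambda(a,z)}{\tau_\lambda(z)}\Big)\Big]
$$

and $\Pi$ is the projection onto the unit ball. Both factors are bounded and Lipschitz in $a$. So $\Psi$ is bounded by $C$ and is $C$-Lipschitz.

Take $\lambda$ in the interior of $\Lambda$, and let $f\in\mathcal F_j$ satisfy $L(f,\lambda)\le g_p(\lambda)+t^3$. By (14), $r\le C\alpha$ for small $t$. The direction $v=\Psi(f,z)$ is then within $C\alpha$ of the surrogate sensitivity. By (C1), $v$ and $f\pm tv$ belong to $\mathcal F_j$.

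The second difference quotient in Lemma A.3 for $L$ differs from the one for $\hat L$ by

$$
-2\sum_{i=1}^mu_i\,\mathbb E[\tau_iv^T(y-\hat y)],
$$

which is at most $C\alpha$ by (13). Apply Lemma A.3 to $\hat L$ and then (F3), as in Section A.4. This proves (R3) with $\epsilon\le C\alpha$.

Proposition 3.1 now gives $\pi(\mathcal F_j)\le C\alpha/\sigma$. Letting $\alpha$ decrease to $\sqrt{\mathcal E_j-\mathcal E_{j+1}}$ proves the first claim. The second follows by telescoping, since $\mathcal E_1\le1$. ∎
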